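\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\F}{\mathsf{F}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\so}{\widetilde{O}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\Set}{\mathcal{S}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\res}{res}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\title{The Frobenius Form of a Sparse Black Box Matrix\\
Faster than Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
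Let $A$ be an $n\times n$ matrix over a field, such that $A$ and $A^T$
can be applied to a vector with $\so(n)$ field operations. Eberly,
Giesbrecht, Giorgi, Storjohann and Villard used efficient block
projections to invert such a matrix in less time than one dense matrix
product. We obtain a result of the same kind for the Frobenius normal
form, with no assumption on the invariant factors of $A$.

Let $2<\omega\le3$ be a feasible exponent for matrix multiplication. We
give a Monte Carlo algorithm that finds all invariant factors of $A$
with $\so(n^{5/2-1/(2\omega)-1/\omega^2})$ field operations. With
standard matrix arithmetic this is $\so(n^{20/9})$, compared with
$\so(n^{5/2})$ for Villard's algorithm. With the recently announced
bound of $9/4$ on the exponent of matrix multiplication it is
$O(n^{2.081})$. We also give a Las Vegas algorithm that finds the form
and a transformation matrix with an expected $\so(n^{3-2/\omega})$
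operations. Over a small finite field, the transformation matrix has its
entries in an extension of degree $O(\log n)$. Both exponents are
smaller than $\omega$.
\end{abstract}

\section{Introduction}

Eberly, Giesbrecht, Giorgi, Storjohann and Villard \cite{EGGSV07} showed
that the inverse, the rank and a null space basis of a sparse matrix can
be computed faster than a product of two dense matrices. Their tool,
proposed in \cite{EGGSV06}, is a block of $s$ vectors that is cheap to
apply and whose Krylov space is complete after about $n/s$ steps.

These problems concern a matrix up to equivalence. In this paper we
consider the classification of a sparse matrix up to \emph{similarity},
which is given by its Frobenius normal form. Two things prevent a direct
use of \cite{EGGSV07}. Its projections need a preconditioning that
changes the similarity class. Also, a block of $s$ vectors reveals at
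most $s$ invariant factors, and there may be $\Omega(n)$ of them.

Let $A\in\F^{n\times n}$ be given by a black box for $v\mapsto Av$ and
$v\mapsto A^Tv$. Fix $2<\omega\le3$ such that $n\times n$ matrices over
$\F$ can be multiplied with $O(n^\omega)$ operations. We say that a
computation has \emph{cost $C$} if it uses $\so(C/n)$ black box products
and $\so(C)$ other operations in $\F$, where $\so$ hides factors
polylogarithmic in $n$. We call $A$ \emph{sparse} if a black box product
takes $\so(n)$ operations, so that cost $C$ means $\so(C)$ operations in
all. We prove two results, valid for every $A$.

\begin{itemize}
\item The Frobenius form can be computed by a Monte Carlo algorithm of
cost
\[
  n^{5/2-1/(2\omega)-1/\omega^2}
\]
(Theorem~\ref{thm:mc}). For $\omega=3$ the exponent is $20/9$. For
sparse $A$ this is already below the exponent $9/4$ recently announced
for matrix multiplication \cite{OpenAI26,Li26}. If that multiplication
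is used, the exponent drops below $2.081$.

\item The Frobenius form $F$, with a non-singular $P$ such that $AP=PF$,
can be computed by a Las Vegas algorithm of expected cost
$n^{3-2/\omega}$ (Theorem~\ref{thm:lv}). If $\F$ has fewer than a fixed
polynomial number of elements, then $P$ is returned over an extension of
degree $O(\log n)$.
\end{itemize}

We do not reach cost $n^2$, and our algorithms do not run in linear
space.

The method is to cut the list of invariant factors into windows. A
perturbation of rank $k$ merges the first $k$ invariant factors into one
cyclic component. Projecting this component away exposes the next $w$
factors in a $w\times w$ polynomial matrix. Two savings make this
efficient. First, the projection can be written with a block Hankel
matrix between two block Krylov matrices, where \cite{EGGSV07} has the
\emph{inverse} of a block Hankel matrix. It can then be applied to
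$w\gg s$ structured vectors with dense arithmetic in dimension about $s$
only. Second, the $w\times w$ matrix is needed only modulo the quotient
of the invariant factors at the two ends of the window, and the degrees
of these quotients telescope.

There is much earlier work on the problem. For dense matrices the form
and a transformation can be found with $\so(n^\omega)$ operations
\cite{Gie95,Sto01}. For black box matrices, Wiedemann \cite{Wie86} finds
the minimal polynomial at cost $n^2$, and Kaltofen \cite{Kal00} asked
for a comparable algorithm for the characteristic polynomial. Eberly
\cite{Ebe00} computes a Frobenius decomposition in time that grows with
the number of invariant factors and is cubic in the worst case. The
closest work is that of Villard \cite{Vil00}. He obtains any one
invariant factor from a perturbation of low rank, and all of them by
bisection, at cost $n^{5/2}$ in the worst case (see also \cite{EGV00}).
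We use both of these ideas. Kaltofen and Villard \cite{KV04} obtain the
leading invariant factors from a block Wiedemann sequence, and Dumas,
Pernet and Saunders \cite{DPS09} study the multiplicities in the
characteristic polynomial. Efficient block projections have since been
used for faster inversion \cite{CK22} and for Smith forms modulo $p^2$
\cite{Gie26}. We know of no published worst-case bound for the Frobenius
form of a sparse matrix that is below $n^\omega$ for every $\omega>2$.

\section{Efficient block projections without preconditioning}
\label{sec:proj}

Throughout, $n\ge2$, and random elements are drawn uniformly and
independently from a finite set $\Set\subseteq\F\setminus\{0\}$. An
event holds \emph{with high probability} if it fails with probability at
most $n^{O(1)}/\#\Set$. By the Schwartz--Zippel lemma, this is the case
for the non-vanishing of a non-zero polynomial of degree $n^{O(1)}$ in
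the random elements. Our algorithms rely on polynomially many such
events. Hence there is an absolute constant $c_0$ such that
$\#\Set\ge n^{c_0}$ makes the total probability of failure at most
$1/n$. If $\#\F\le n^{c_0}$, we work in an extension of degree
$O(\log n)$. This changes neither the invariant factors nor the cost.

We call a matrix \emph{efficient} if it and its transpose can be applied
to a vector with $\so(n)$ operations. Fix $\zeta\in\F\setminus\{0\}$
with $\zeta^j\ne1$ for $1\le j\le6n$; a random element has this property
with high probability. For $k\le6n$ put
\[
  \Lambda_k(\xi)=\bigl[(\xi\zeta^j)^i\bigr]_{0\le i<n,\ 0\le j<k}.
\]
For $\xi\in\F$ this matrix is efficient, by fast multipoint evaluation
and its transpose. The following fact is known \cite{FS12,GK16}.

\begin{lemma}\label{lem:wronsk}
If $X$ is a $k\times n$ matrix of rank $k$ over an extension of $\F$,
then $\det(X\Lambda_k(\xi))$ is a non-zero polynomial in $\xi$ of degree
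at most $k(n-1)$.
\end{lemma}

\begin{proof}
Read row $i$ of $X$ as a polynomial $p_i$ of degree less than $n$. Then
$X\Lambda_k(\xi)=[p_i(\xi\zeta^j)]$. After row operations we may assume
that the $p_i$ are monic with distinct degrees $e_i$. The coefficient of
$\xi^{e_1+\dots+e_k}$ in the determinant is then the Vandermonde
determinant of the distinct elements $\zeta^{e_i}$.
\end{proof}

Let $1\le s\le n$ be a blocking factor and put $m=\lceil 2n/s\rceil$, so
that $2n\le ms\le3n$. Cut $\Lambda_{2ms}(1)$ into consecutive blocks
$\Lambda^{(1)},\dots,\Lambda^{(s)}$ of $2m$ columns. For random
$y\in\F^n$ and $\rho_1,\dots,\rho_s\in\F^{2m}$, define
\begin{equation}\label{eq:Y}
  Y=\bigl[\,y,\ \Lambda^{(1)}\rho_1,\ \dots,\ \Lambda^{(s)}\rho_s\,\bigr]
  \in\F^{n\times(s+1)}.
\end{equation}
Apart from its first column, $Y$ is $\Lambda_{2ms}(1)$ times a block
diagonal projection like that of \cite{EGGSV06}. Thus $Y$ is efficient.
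Write $\KK_m(B,Y)=[Y,BY,\dots,B^{m-1}Y]$.

\begin{theorem}\label{thm:proj}
For every $B\in\F^{n\times n}$, the column space of $\KK_m(B,Y)$ is
$B$-invariant with probability at least $1-n/\#\Set$.
\end{theorem}

\begin{proof}
We may assume $m\le n$, and we work over the algebraic closure of $\F$.
We first show that every $m\times n$ matrix $X$ of rank $m$ satisfies
\begin{equation}\label{eq:design}
  \sum_{i=1}^s\rank(X\Lambda^{(i)})>n.
\end{equation}
This is the subspace design argument of Guruswami and Kopparty
\cite{GK16}. Let $X\Lambda^{(i)}$ have rank $m-\epsilon_i$. For
$0\le j<m$ and $\xi=\zeta^{2m(i-1)+j}$, the matrix $X\Lambda_m(\xi)$ is
a submatrix of $X\Lambda^{(i)}$. Hence $\det(X\Lambda_m(\xi))$ vanishes
there to order at least $\epsilon_i$. These $ms$ points are distinct, so
Lemma~\ref{lem:wronsk} gives $m\sum_i\epsilon_i\le m(n-1)$. Since
$ms\ge2n$, this proves \eqref{eq:design}.

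Regard the $N=n+2ms$ random elements in $Y$ as coordinates on an affine
space. Let $\Omega$ be the open set of row vectors $\eta$ for which
$\eta,\eta B,\dots,\eta B^{m-1}$ are independent. For fixed
$\eta\in\Omega$, the equation $\eta\KK_m(B,Y)=0$ imposes more than $n$
independent linear conditions on these coordinates, by
\eqref{eq:design}. Since $\dim\Omega\le n$, the pairs consisting of an
$\eta\in\Omega$ and a solution form a variety of dimension less than
$N$. So for generic $Y$ no $\eta\in\Omega$ annihilates $\KK_m(B,Y)$. If
$\eta\notin\Omega$ annihilates it, then $\eta B^m$ is a combination of
$\eta,\dots,\eta B^{m-1}$, and $\eta B^mY=0$ as well.

Therefore $\KK_m(B,Y)$ and $\KK_{m+1}(B,Y)$ have the same generic rank.
Choose a minor of $\KK_m(B,Y)$ of that order which is not identically
zero. It has degree at most $n$. Wherever it does not vanish the two
ranks agree, which is the assertion.
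\end{proof}

\section{Factorization of a spectral projection}
\label{sec:fact}

We write $x-B$ for $xI-B$. Rational functions are expanded in powers of
$1/x$, and $\res$ denotes the coefficient of $x^{-1}$. A congruence with
no stated modulus means that the difference of the two sides is
polynomial. For $p\in\F[x]$ we have
\begin{equation}\label{eq:basic}
  p(x)(x-B)^{-1}\equiv(x-B)^{-1}p(B).
\end{equation}
In particular $\res\,p(x)(x-B)^{-1}=p(B)$, and $p(x)(x-B)^{-1}v$ is
polynomial if and only if $p(B)v=0$. In that case its coefficients are
the intermediate vectors in the evaluation of $p(B)v$ by Horner's rule.

In this section $B$ is a black box matrix, costs refer to products by
$B$ and $B^T$, and we are given monic polynomials $h$ and $f$ with the
following property.
\begin{quote}
(H)\quad $\F^n=\CC\oplus\TT$ for $B$-invariant subspaces $\CC$ and
$\TT$. The restriction of $B$ to $\CC$ is cyclic with characteristic
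polynomial $h$. Moreover $f(B)\TT=0$ and $\gcd(f,h)=1$.
\end{quote}
Let $\Pi$ be the projection onto $\CC$ along $\TT$. Our goal is to apply
$\psi(B)\Pi$ to many vectors, for a given $\psi\in\F[x]$ of degree at
most $n$. We assume $h\ne1$, since otherwise $\Pi=0$.

Choose $1\le s\le n$ with $s\deg f\le n$, and let $m=\lceil2n/s\rceil$.
Let $Y$ and $Z$ be independent projections of the form \eqref{eq:Y},
with first columns $y$ and $z$. For a polynomial matrix
$T=\sum_iT_ix^i$ of order $s+1$, put
\begin{equation}\label{eq:Phi}
  \Phi(T)=\res\,(x-B)^{-1}\,Y\,T(x)\,Z^T(x-B)^{-1}
         =\sum_{i,j\ge0}B^iY\,T_{i+j+1}\,Z^TB^j.
\end{equation}
We first solve $\Phi(T)=\psi(B)\Pi$ with $T$ of degree $O(n)$, and then
reduce the degree to $O(m)$. Put
\[
  \bar y=f(B)y,\qquad \bar z^T=z^Tf(B),\qquad
  c(x)=h(x)\,\bar z^T(x-B)^{-1}\bar y.
\]
Then $\bar y\in\CC$ and $\bar z^T\TT=0$, and $c$ is a polynomial of
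degree less than $\deg h$. Let $e$ be the first unit vector of
$\F^{s+1}$.

\begin{lemma}\label{lem:scalar}
With high probability $\gcd(c,h)=1$. In that case the following hold.
\begin{enumerate}
\item[(i)] The vectors $B^j\bar y$ span $\CC$, and no non-zero $v\in\CC$
has $\bar z^TB^jv=0$ for all $j\ge0$.
\item[(ii)] If $\tau c\equiv\psi\pmod h$ and $\theta=f^2h\tau$, then
$\Phi(\theta ee^T)=\psi(B)\Pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
The resultant of $h$ and $c$ has degree at most $2n$ in the entries of
$y$ and $z$. Since $f(B)$ is invertible on $\CC$, we can choose $y$ so
that $\bar y$ is a cyclic vector of $\CC$. We can then choose $z$ so
that $\bar z^TB^j\bar y$ is $0$ for $j<\deg h-1$ and $1$ for
$j=\deg h-1$. This gives $c=1$, so the resultant is not identically
zero.

Suppose $\gcd(c,h)=1$. By \eqref{eq:basic},
$\bar z^T(x-B)^{-1}p(B)\bar y\equiv pc/h$, and this is polynomial only
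when $h$ divides $p$. Both parts of (i) follow.

By \eqref{eq:basic} again,
\[
  f(x)(x-B)^{-1}y\equiv(x-B)^{-1}\bar y,\qquad
  f(x)z^T(x-B)^{-1}\equiv\bar z^T(x-B)^{-1}.
\]
Both right-hand sides become polynomial when multiplied by $h$. Hence
\[
  \Phi(\theta ee^T)=\res\,a(x)\,\bar z^T(x-B)^{-1},
  \qquad a(x)=\tau h\,(x-B)^{-1}\bar y\in\F[x]^n.
\]
This matrix vanishes on $\TT$. Since $a$ is polynomial,
\[
  \Phi(\theta ee^T)B^j\bar y=\res\,a(x)\,x^jc/h
  =\res\,\tau c\,x^j(x-B)^{-1}\bar y=\psi(B)B^j\bar y.
\]
Together with (i), this proves (ii).
\end{proof}

By Theorem~\ref{thm:proj} we may assume that the column spaces of
$\KK_m(B,Y)$ and $\KK_m(B^T,Z)$ are invariant under $B$ and $B^T$
respectively. Proposition~\ref{prop:gen} in the Appendix then provides
non-singular polynomial matrices $Q_0$ and $Q_0^*$, of order $s+1$ and
degree at most $m$, such that
\[
  Z^T(x-B)^{-1}YQ_0\equiv0,\qquad Q_0^*Z^T(x-B)^{-1}Y\equiv0.
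\]
Put $Q=fQ_0$ and $Q^*=fQ_0^*$. We claim that
\begin{equation}\label{eq:annih}
  (x-B)^{-1}YQ\equiv0,\qquad Q^*Z^T(x-B)^{-1}\equiv0.
\end{equation}
Let $p=\sum_ip_ix^i$ be a column of $Q_0$ and put $v=\sum_iB^iYp_i$.
Then $(x-B)^{-1}Yp\equiv(x-B)^{-1}v$, so $Z^TB^jv=0$ for all $j$. Hence
$\bar z^TB^j\Pi v=0$ for all $j$, and $\Pi v=0$ by
Lemma~\ref{lem:scalar}(i). Thus $f(B)v=0$, which gives the first
congruence. In the same way, a row of $Q_0^*$ yields a row vector that
annihilates every $B^jY$. It therefore annihilates $\CC$, which is the
range of $f(B)$. This gives the second congruence.

Now write
\[
  Q^{-1}\,\theta ee^T\,(Q^*)^{-1}=M+\Sigma,
\]
with $M$ polynomial and $\Sigma$ strictly proper, and define
\begin{equation}\label{eq:T}
  T=Q\,\Sigma\,Q^*=\theta ee^T-QMQ^*.
\end{equation}
The second expression shows that $T$ is polynomial. The first shows that
its degree is less than $d=2(m+\deg f)=O(n/s)$. By \eqref{eq:annih} we
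have $\Phi(QMQ^*)=0$, so $\Phi(T)=\psi(B)\Pi$.

The polynomial $c$, and hence $\theta$ with $\deg\tau<\deg h$, can be
computed at cost $n^2$ from the first $\deg h$ terms
$\bar z^TB^j\bar y$. By Propositions~\ref{prop:gen} and~\ref{prop:T},
the matrices $Q$, $Q^*$ and $T$ then cost $n^2+ns^{\omega-1}$. We have
proved the following.

\begin{theorem}\label{thm:fact}
Assume \textup{(H)}, and let $1\le s\le n$ with $s\deg f\le n$. At cost
$n^2+ns^{\omega-1}$ we can compute, with high probability, a
factorization
\[
  \psi(B)\Pi=\KK_d(B,Y)\;\bigl[T_{i+j+1}\bigr]_{0\le i,j<d}\;
  \KK_d(B^T,Z)^T,
\]
where $d=O(n/s)$, the matrices $Y$ and $Z$ are efficient, the blocks
$T_i$ have order $s+1$, and $T_i=0$ for $i\ge d$.
\end{theorem}

The Hankel structure lets us multiply out the last two factors without
dense arithmetic. Let $W\in\F^{n\times w}$ be efficient, with $w\le n$.

\begin{description}
\item[1. Computation of $H_i=\sum_jT_{i+j+1}Z^TB^j$ for $0\le i<d$.]\ \\
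We have $H_{d-1}=0$ and $H_i=T_{i+1}Z^T+H_{i+1}B$. The $H_i$ have $O(n)$
rows in all. Each row takes one product by $Z$ and one by $B^T$, so the
cost is $n^2$.

\item[2. Computation of the $H_iW$.]\ \\
This takes one product by $W^T$ for each row, at cost $n^2$.

\item[3. Computation of $\psi(B)\Pi W=\sum_iB^iY(H_iW)$.]\ \\
Horner's rule takes $O(dw)$ products by $B$ and by $Y$, at cost
$n^2w/s$.
\end{description}

If $W$ is instead an arbitrary matrix with $w\le s$ columns, we replace
the first two steps. We compute $Z^TB^jW$ for $j<d$ at cost $n^2$. All
the $H_iW$ are then coefficients of one product of polynomial matrices
of dimension $O(s)$ and degree $O(d)$, which takes
$\so(ns^{\omega-1})$ operations.

\begin{corollary}\label{cor:apply}
Under the assumptions of Theorem~\ref{thm:fact}, let
$W\in\F^{n\times w}$ with $w\le n$. If $W$ is efficient, or if $w\le s$,
then $\psi(B)\Pi W$ can be computed with high probability at cost
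\[
  n^2+n^2w/s+ns^{\omega-1}.
\]
\end{corollary}

\section{Removing the leading invariant factors}
\label{sec:defl}

Let $f_1,\dots,f_n$ be the monic invariant factors of $A$, including
those equal to $1$. We order them so that $f_{j+1}$ divides $f_j$, and
put $f_{n+1}=1$. Thus $f_1$ is the minimal polynomial, and the Frobenius
form is the block diagonal matrix of the companion matrices of the
$f_j$. The degrees $d_j=\deg f_j$ sum to $n$, so
\begin{equation}\label{eq:deg}
  d_j\le n/j.
\end{equation}
Let $\R\subset\F(x)$ be the ring of fractions whose denominators are
coprime to $f_1$. We view $\F^n$ as an $\F[x]$-module, and as an
$\R$-module, with $x$ acting as $A$.

For random $a,b,\delta_1,\dots,\delta_n$, define the efficient matrices
\[
  V=\Lambda_n(a)\diag(\delta_1,\dots,\delta_n),\qquad U=\Lambda_n(b).
\]
They stay fixed for the rest of the paper. For $0\le k\le n$ let $V_k$
and $U_k$ consist of their first $k$ columns, and put
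\[
  S_k=U_k^T(x-A)^{-1}V_k,\qquad B_k=A+V_kU_k^T.
\]
Let $\CC_k$ be the submodule generated by the columns of $V_k$, and let
\[
  \TT_k=\{v\in\F^n:\ U_k^TA^iv=0\text{ for all }i\ge0\}.
\]
Decompositions by such pairs of Krylov spaces appear in
\cite{Gie95,Ebe00}, and the use of $B_k$ is due to Villard \cite{Vil00}.
We prove the properties that we need for our choice of $U$ and $V$.

\begin{proposition}\label{prop:defl}
With high probability the following hold for all $k$.
\begin{enumerate}
\item[(i)] $S_k=X_k\diag(f_1,\dots,f_k)^{-1}C_k$ for some
$X_k,C_k\in\mathrm{GL}_k(\R)$.
\item[(ii)] $\F^n=\CC_k\oplus\TT_k$. Apart from factors equal to $1$,
the invariant factors of $A$ are $f_1,\dots,f_k$ on $\CC_k$ and
$f_{k+1},\dots,f_n$ on $\TT_k$.
\item[(iii)] Both subspaces are $B_k$-invariant, and $B_k$ agrees with
$A$ on $\TT_k$. On $\CC_k$ the matrix $B_k$ is cyclic, and its
characteristic polynomial $h_k$ is coprime to $f_1$.
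\end{enumerate}
\end{proposition}

\begin{proof}
The case $k=0$ is trivial, so let $k\ge1$.

(i) The Smith form of $x-A$ gives
$(x-A)^{-1}=E_1\diag(f_1,\dots,f_n)^{-1}E_2$ with $E_1$ and $E_2$
unimodular over $\F[x]$. Let $C_k$ consist of the first $k$ rows of
$E_2V_k$, and $C'$ of the others. By Lemma~\ref{lem:wronsk}, with high
probability over $a$ we have $\det C_k(\lambda)\ne0$ at every eigenvalue
$\lambda$ of $A$. Then $C_k\in\mathrm{GL}_k(\R)$. With
$D_1=\diag(f_1,\dots,f_k)$ and $D_2=\diag(f_{k+1},\dots,f_n)$ we obtain
\[
  (x-A)^{-1}V_k=XD_1^{-1}C_k,\qquad
  X=E_1\begin{bmatrix}I_k\\ D_2^{-1}C'C_k^{-1}D_1\end{bmatrix}.
\]
Each diagonal entry of $D_2$ divides each diagonal entry of $D_1$. Hence
$X$ has entries in $\R$, and $X(\lambda)$ has rank $k$ at every
eigenvalue. By Lemma~\ref{lem:wronsk} again, $X_k=U_k^TX$ lies in
$\mathrm{GL}_k(\R)$ with high probability over $b$. Neither condition
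depends on the non-zero scalars $\delta_j$.

(ii) The map $v\mapsto U_k^T(x-A)^{-1}v$ from $\F^n$ to $(\F(x)/\R)^k$
is $\R$-linear by \eqref{eq:basic}. Its kernel is $\TT_k$, because a
strictly proper fraction with denominator $f_1$ lies in $\R$ only if it
is zero. It sends $\CC_k$ onto the image of $S_k\R^k$. By (i) this image
is isomorphic to $\bigoplus_{j\le k}\F[x]/(f_j)$, of dimension
$\nu=d_1+\dots+d_k$.

On the other hand, a submodule of $\F^n$ with $k$ generators has
dimension at most $\nu$, since its $j$th invariant factor divides $f_j$.
Thus the map is injective on $\CC_k$. This determines the invariant
factors of $\CC_k$ and shows $\CC_k\cap\TT_k=0$. The same dimension
bound, for $A^T$ and $U_k$, shows that $\TT_k$ has codimension at most
$\nu$. So $\F^n=\CC_k\oplus\TT_k$, and the uniqueness of elementary
divisors gives the invariant factors of $\TT_k$.

(iii) The first statement follows from the definitions. From
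$\det(x-B_k)=\det(x-A)\det(I-S_k)$ we get
\[
  h_k=f_1\cdots f_k\det(I-S_k).
\]
Regard this as a polynomial in $\delta_1,\dots,\delta_k$. By (i) and the
Cauchy--Binet formula its coefficients lie in $\R$, and the coefficient
of $\delta_1\cdots\delta_k$ is a unit. Hence, with high probability,
$h_k(\lambda)\ne0$ at every eigenvalue $\lambda$ of $A$.

It remains to show that $B_k-\mu$ has nullity at most $1$ whenever $\mu$
is not an eigenvalue of $A$. We use induction on $k$, starting from
$B_0=A$. The difference $B_k-B_{k-1}$ is $\delta_k$ times a fixed matrix
of rank one. So only the at most $n$ values of $\mu$ for which
$B_{k-1}-\mu$ has nullity exactly $1$ need attention. For each of them,
some minor of order $n-1$ of $B_k-\mu$ is an affine function of
$\delta_k$ that is non-zero at $\delta_k=0$. It vanishes for at most one
value of $\delta_k$.
\end{proof}

We assume these conclusions from now on. Then $B_k$ satisfies (H) with
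$h=h_k$ and $f=f_{k+1}$. The projection $\Pi_k$ onto $\CC_k$ along
$\TT_k$ commutes with both $A$ and $B_k$. A product by $B_k$ or $B_k^T$
takes one black box product and $\so(n)$ further operations. By
\eqref{eq:deg}, Corollary~\ref{cor:apply} applies to $B_k$ with any
blocking factor $s\le\min(k+1,n)$.

The minimal polynomial of $B_k$ is $h_kf_{k+1}$. Wiedemann's algorithm
\cite{Wie86} finds it with high probability at cost $n^2$, and a gcd
with $f_1$ separates $f_{k+1}$ from $h_k$. We call this a \emph{probe
at $k$}. The probe at $0$ gives $f_1$.

\begin{corollary}[Villard's search \cite{Vil00}]\label{cor:tail}
For $1\le t\le n$, all $f_j$ with $j>n/t$ can be found with high
probability at cost $n^2t$.
\end{corollary}

\begin{proof}
These factors have degree less than $t$, and two of them are equal if
their degrees are equal. They therefore form at most $t+1$ runs of equal
polynomials. Bisection locates the ends of the runs with $O(t\log n)$
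probes.
\end{proof}

\section{The invariant factors of a black box matrix}
\label{sec:mc}

A \emph{window} is an interval of indices $k<j\le\ell$, where
$0\le k<\ell\le n$. Its width is $w=\ell-k$. For a given window, let
$V'$ and $U'$ consist of columns $k+1,\dots,\ell$ of $V$ and $U$, and
put
\begin{equation}\label{eq:N}
  f=f_{k+1},\qquad W=(I-\Pi_k)V',\qquad N=f(x)\,U'^T(x-A)^{-1}W.
\end{equation}
The columns of $W$ lie in $\TT_k$, so $f(A)W=0$. Hence $N$ is a
$w\times w$ polynomial matrix of degree less than $d_{k+1}$. If $f=1$
then all factors in the window equal $1$, so we assume $f\ne1$.

\begin{lemma}\label{lem:window}
The columns of $W$ generate the module $\WW=\CC_\ell\cap\TT_k$. The map
\[
  \iota:\WW\to(\F[x]/(f))^w,\qquad v\mapsto f(x)\,U'^T(x-A)^{-1}v
\]
is $\F[x]$-linear and injective. The Smith form of $N$ over $\F[x]/(f)$
is $\diag(f/f_{k+1},\dots,f/f_\ell)$.
\end{lemma}

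\begin{proof}
Since $\CC_k\subseteq\CC_\ell$, we have $\CC_\ell=\CC_k\oplus\WW$ and
$\WW=(I-\Pi_k)\CC_\ell$. As $(I-\Pi_k)V_k=0$, the columns of $W$
generate $\WW$. By Proposition~\ref{prop:defl}(ii), its invariant
factors are $f_{k+1},\dots,f_\ell$.

Linearity of $\iota$ follows from \eqref{eq:basic}. The polynomial
vector that defines $\iota(v)$ has degree less than $\deg f$. If it is
zero modulo $f$ it is therefore zero, and then
$v\in\TT_\ell\cap\CC_\ell=0$.

Thus the column module of $N$ over $\F[x]/(f)$ is isomorphic to $\WW$.
If $N$ has Smith form $\diag(\sigma_1,\dots,\sigma_w)$, written with
monic divisors of $f$, this module is also isomorphic to
$\bigoplus_i\F[x]/(f/\sigma_i)$. Hence $f/\sigma_i=f_{k+i}$.
\end{proof}

Suppose $w\le k+1$, and choose a blocking factor $s\le k+1$. The factors
in the window are found as follows.

\begin{description}
\item[1. Computation of the factors at the ends.]\ \\
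Probe at $k$ and at $\ell$ to obtain $f$, $h_k$ and $f_{\ell+1}$, at
cost $n^2$. Put $q=f/f_{\ell+1}$. If $q=1$, all factors in the window
equal $f$ and we stop.

\item[2. Computation of $W$.]\ \\
The matrix $V'$ is efficient. Corollary~\ref{cor:apply}, with $B=B_k$
and $\psi=1$, gives $W$ at cost $n^2+n^2w/s+ns^{\omega-1}$.

\item[3. Computation of $N$.]\ \\
The coefficients of $f(x)(x-A)^{-1}W$ have $wd_{k+1}\le n$ columns in
all. Compute them by Horner's rule and multiply them by $U'^T$. The cost
is $n^2$.

\item[4. Computation of the Smith form of $N$ modulo $q$.]\ \\
Reducing $N$ modulo $q$ takes $\so(w^2d_{k+1})\subseteq\so(n^2)$
operations. Every $f/f_j$ in Lemma~\ref{lem:window} divides $q$. So
these polynomials are also the Smith invariants of $N$ over $\F[x]/(q)$,
with a zero entry read as $q$. Storjohann's algorithm for principal
ideal rings \cite[Proposition~7.16]{Sto00} computes the Smith form of a
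$w\times w$ matrix over $\F[x]/(q)$, together with invertible
multipliers, in $\so(w^\omega\deg q)$ operations in $\F$.
\end{description}

The cost of one window is thus
\begin{equation}\label{eq:window}
  n^2+n^2w/s+ns^{\omega-1}+w^\omega(d_{k+1}-d_{\ell+1}).
\end{equation}

We now choose the windows. Put
\[
  \kappa=\frac12\Bigl(1-\frac2\omega\Bigr)\Bigl(1+\frac1\omega\Bigr)
        =\frac12-\frac1{2\omega}-\frac1{\omega^2},\qquad t=n^\kappa.
\]
Then
\begin{equation}\label{eq:t}
  1\le t\le n^{1-2/\omega}\le t^2\le n,\qquad
  t^{2\omega}=n^{\omega-1-2/\omega}.
\end{equation}
Corollary~\ref{cor:tail} handles the indices $j>n/t$ at cost $n^2t$. The
other indices are covered by the $O(\log n)$ ranges $r\le j<2r$,
truncated at $n$, where $r\le n/t$ is a power of two. For such a range
put
\[
  w=\min\bigl(r,\lceil(ntr)^{1/\omega}\rceil\bigr),\qquad
  s=\lceil r/t\rceil,
\]
and cut it into at most $2r/w$ windows of width at most $w$. Each window
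has $k+1\ge r\ge\max(w,s)$, as required. The differences
$d_{k+1}-d_{\ell+1}$ telescope, and their sum is at most $d_r\le n/r$.
By \eqref{eq:window} the whole range has cost
\begin{equation}\label{eq:range}
  \frac{n^2r}{w}+\frac{n^2r}{s}+\frac rw\,ns^{\omega-1}
  +\frac{nw^\omega}{r}.
\end{equation}

The second and fourth terms are $O(n^2t)$ by the choice of $s$ and $w$.
For the other two, note that $r(ntr)^{-1/\omega}$ increases with $r$.
Using $r\le n/t$ and \eqref{eq:t}, we get
\[
  \frac rw\le\max\bigl(1,\,r(ntr)^{-1/\omega}\bigr)
  \le\frac{n^{1-2/\omega}}{t}\le t,\qquad s=O(n/t^2).
\]
So the first term is at most $n^2t$. Up to a constant factor, the third
is at most
\[
  \frac{n^{1-2/\omega}}{t}\cdot n\Bigl(\frac n{t^2}\Bigr)^{\omega-1}
  =n^2t\cdot\frac{n^{\omega-1-2/\omega}}{t^{2\omega}}=n^2t.
\]
A run that exceeds this bound, or meets an undefined operation, is
stopped and counted as a failure.

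\begin{theorem}\label{thm:mc}
Let $\F$ be any field and let $A\in\F^{n\times n}$ be given by a black
box for $A$ and $A^T$. A Monte Carlo algorithm computes the Frobenius
form of $A$, with probability at least $1-1/n$, using
\[
  \so\bigl(n^{3/2-1/(2\omega)-1/\omega^2}\bigr)
  \text{ black box products and }
  \so\bigl(n^{5/2-1/(2\omega)-1/\omega^2}\bigr)
\]
other operations in $\F$.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}\hline
$\omega$ & Form, Monte Carlo & Form and transformation, Las Vegas\\
 & (Theorem~\ref{thm:mc}) & (Theorem~\ref{thm:lv})\\\hline
$3$ (standard) & $2.223$ & $2.334$\\
$\log_27$ (Strassen) & $2.196$ & $2.288$\\
$2.372$ \cite{ADVXXZ25} & $2.112$ & $2.157$\\
$9/4+\varepsilon$ \cite{OpenAI26,Li26} & $2.081$ & $2.112$\\\hline
\end{tabular}
\caption{Exponents, rounded up, for a sparse matrix. In the last row
$\varepsilon>0$ is sufficiently small.}
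\end{table}

\begin{remark}
The analysis is tight for a matrix with about $t$ distinct invariant
factors, of degrees $1,\dots,t$, each repeated about $n/t^2$ times. We
do not know how to find all these multiplicities at cost $n^2$, even
when the matrix is nilpotent.
\end{remark}

\section{A certified form with a transformation matrix}
\label{sec:lv}

We now compute a generator $g_j$ for each companion block. Given these
vectors, the transformation matrix $P$ takes only $n$ black box
products. However, $P$ is dense, and we cannot afford elimination to
prove it non-singular. We therefore choose the generators to be
triangular with respect to $U$. The next lemma assumes nothing about the
random choices, nor that the $f_j$ have been computed correctly.

\begin{lemma}\label{lem:cert}
Let $f_1,\dots,f_n$ be monic polynomials, each dividing its predecessor,
whose degrees $d_j$ sum to $n$. Let $g_1,\dots,g_n\in\F^n$, and
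partition the indices into windows. Suppose that for each window, with
$G=[g_{k+1},\dots,g_\ell]$, there is an $M\in\F[x]^{w\times w}$ such
that
\begin{equation}\label{eq:cert}
\begin{gathered}
  f_j(A)g_j=0\quad(k<j\le\ell),\qquad U_k^T(x-A)^{-1}G=0,\\
  M\,U'^T(x-A)^{-1}G\equiv\diag(1/f_{k+1},\dots,1/f_\ell).
\end{gathered}
\end{equation}
Then the matrix $P$ with columns $A^ig_j$, for $1\le j\le n$ and
$0\le i<d_j$, is non-singular. The $f_j$ are the invariant factors of
$A$, and $P^{-1}AP$ is its Frobenius form.
\end{lemma}

\begin{proof}
Suppose $\sum_jp_j(A)g_j=0$ with $\deg p_j<d_j$ and not all $p_j$ zero.
Take the first window that contains a non-zero $p_j$, and multiply the
relation by the matrix $MU'^T(x-A)^{-1}$ of that window. Later windows
contribute nothing, by the second condition. By the third condition and
\eqref{eq:basic}, $p_j/f_j$ is a polynomial for each $j$ in the window.
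So these $p_j$ are all zero, a contradiction. Hence $P$ is non-singular.
By the first condition, $P^{-1}AP$ is the block diagonal matrix of the
companion matrices of the $f_j$.
\end{proof}

These conditions are cheap to check. Horner's rule gives $f_j(A)g_j$ and
the $d_j$ coefficients of $f_j(x)(x-A)^{-1}g_j$. Multiplying all $n$
coefficients by $U^T$ has cost $n^2$. This settles the first two
conditions, and the third for every window with $M=I$. Any other window
needs one polynomial matrix product, with $\so(w^\omega d_{k+1})$
operations.

\subsection*{Generators for the leading factors}

For each power of two $r\le n^{2/\omega}$, take the whole range
$r\le j<2r$, truncated at $n$, as one window. Thus $k+1=r$ and $w\le r$.
Probe at $k$. If $f=f_r$ equals $1$, take $G=0$ and $M=I$. Otherwise
compute $W$ and $N$ as in Section~\ref{sec:mc}, with $s=r$. Then find
$M$ and $C=\sum_{i<d_r}C^{(i)}x^i$, both invertible modulo $f$, with
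\[
  MNC\equiv\diag(f/f_{k+1},\dots,f/f_\ell)\pmod f.
\]
This takes $\so(r^\omega d_r)\subseteq\so(nr^{\omega-1})$ operations
\cite{Sto00}, and reveals the factors in the window. Put
\[
  G=\sum_iA^iWC^{(i)}=(I-\Pi_k)\sum_iA^iV'C^{(i)}.
\]
We use the second expression. The sum takes $O(wd_r)=O(n)$ products by
$A$ and $V'$. It has $w\le s$ columns, so Corollary~\ref{cor:apply}
applies $\Pi_k$ to it at cost $n^2+nr^{\omega-1}$.

The columns of $G$ lie in $\WW\subseteq\TT_k$, which gives the second
condition in \eqref{eq:cert}. By \eqref{eq:basic} we have
$U'^T(x-A)^{-1}G\equiv NC/f$, which gives the third. It also shows that
$M\iota(f_j(A)g_j)=0$. Since $M$ is invertible modulo $f$ and $\iota$ is
injective, the first condition follows.

Summing over $r$, these windows and their verification have cost
$n^2+n\cdot n^{2(\omega-1)/\omega}=O(n^{3-2/\omega})$.

\subsection*{Generators for repeated factors}

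The remaining indices exceed $n^{2/\omega}$. Corollary~\ref{cor:tail}
finds their invariant factors at cost $n^{3-2/\omega}$. We take as
windows the maximal runs of equal factors among them. For the run of
factors equal to $1$, take $G=0$ and $M=I$. Another run may have width
$\Omega(n)$, so we must avoid dense arithmetic in dimension $w$. This is
possible because the generators have a closed form.

\begin{lemma}\label{lem:run}
Suppose $f_{k+1}=\dots=f_\ell=f\ne1$. Let $\psi$ be the inverse of $f$
modulo $h_\ell$. Then
\[
  G=\psi(B_\ell)\,\Pi_\ell V'
\]
satisfies \eqref{eq:cert} with $M=I$.
\end{lemma}

\begin{proof}
Write $B=B_\ell$, and let $E$ consist of the last $w$ columns of
$I_\ell$, so that $V'=V_\ell E$. The columns of $V'$ and $G$ lie in
$\CC_\ell$, and $f(B)G=V'$. By \eqref{eq:basic},
\begin{equation}\label{eq:Gamma}
  \Gamma=(x-B)^{-1}\bigl(f(x)G-V'\bigr)
\end{equation}
is a polynomial matrix of degree less than $\deg f$.

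For $v\in\CC_\ell$, the vector $(x-B)^{-1}v$ has denominator dividing
$h_\ell$, so its entries lie in $\R$. In particular
$\Theta=U_\ell^T(x-B)^{-1}V_\ell$ has entries in $\R$. From
$B=A+V_\ell U_\ell^T$ we get $\Theta=S_\ell+S_\ell\Theta$, that is,
\[
  \Theta=-I+S_\ell^{-1}\Theta.
\]
By Proposition~\ref{prop:defl}(i), every entry of $S_\ell^{-1}$ lies in
$f\R$. Hence $\Theta\equiv-I\pmod{f\R}$, and \eqref{eq:Gamma} gives
\[
  U_\ell^T\Gamma\equiv-\Theta E\equiv E\pmod{f\R}.
\]
Both $U_\ell^T\Gamma$ and $E$ are polynomial of degree less than
$\deg f$, and $f\R\cap\F[x]=f\F[x]$. So $U_\ell^T\Gamma=E$. It follows
that
\[
  (x-A)\Gamma=(x-B)\Gamma+V_\ell U_\ell^T\Gamma=f(x)G.
\]
Thus $f(x)(x-A)^{-1}G=\Gamma$ is polynomial, so $f(A)G=0$. Moreover
$U_\ell^T(x-A)^{-1}G=E/f$, which contains the other two conditions.
\end{proof}

We probe at $\ell$ and compute $G$ by Corollary~\ref{cor:apply}, with
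$s=\min(w,\lceil(nw)^{1/\omega}\rceil)$. This is allowed because $V'$ is
efficient and $s\le\ell$. The cost is
\[
  n^2+n(nw)^{1-1/\omega}.
\]
Different runs have factors of different degrees $i\le n^{1-2/\omega}$.
So the terms $n^2$ sum to at most $n^{3-2/\omega}$. If $w_i$ is the
width of the run of degree $i$, then $\sum_iiw_i\le n$. By H\"older's
inequality, and since $\omega>2$,
\[
  \sum_iw_i^{1-1/\omega}
  \le\Bigl(\sum_iiw_i\Bigr)^{1-1/\omega}
     \Bigl(\sum_{i\ge1}i^{-(\omega-1)}\Bigr)^{1/\omega}
  =O(n^{1-1/\omega}).
\]
All the runs together therefore have cost $n^{3-2/\omega}$.

Finally we check the hypotheses of Lemma~\ref{lem:cert}. If they fail,
or if the computation exceeds its time bound or meets an undefined
operation, we start again with new random choices. Each attempt succeeds
with probability at least $1-1/n$, and an accepted output is always
correct.

\begin{theorem}\label{thm:lv}
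Let $\F$ be any field and let $A\in\F^{n\times n}$ be given by a black
box for $A$ and $A^T$. A Las Vegas algorithm computes the Frobenius form
$F$ of $A$ and a non-singular matrix $P$ with $AP=PF$. It uses an
expected $\so(n^{2-2/\omega})$ black box products and
$\so(n^{3-2/\omega})$ other operations in $\F$. The entries of $P$ lie
in $\F$ if $\#\F>n^{c_0}$, where $c_0$ is an absolute constant, and
otherwise in an extension of degree $O(\log n)$.
\end{theorem}

\begin{corollary}
Over any field, and within the same expected bounds, a Las Vegas
algorithm decides whether two $n\times n$ matrices given by such black
boxes are similar.
\end{corollary}

\appendix
\section{Computing the block Hankel factor}

We keep the notation of Section~\ref{sec:fact}. We use two known results
on polynomial matrices of dimension $O(s)$. Each takes
$\so(s^\omega m)=\so(ns^{\omega-1})$ operations, as does a product of
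such matrices of degree $O(m)$.

\begin{itemize}
\item For a power series matrix $J$ and an order $\sigma=O(m)$, one can
compute a column-reduced basis of the module of polynomial vectors $v$
with $Jv\equiv0\pmod{x^\sigma}$ \cite{GJV03}.
\item A non-singular polynomial linear system of degree $O(m)$ can be
solved over $\F(x)$ \cite{Sto03,GSSV12}.
\end{itemize}

The first proposition is the usual generator computation of the block
Wiedemann method \cite{KV04}. We include the proof because we make no
assumption on the rank of the block Hankel matrix of the sequence.

\begin{proposition}\label{prop:gen}
Suppose the column spaces of $\KK_m(B,Y)$ and $\KK_m(B^T,Z)$ are
invariant under $B$ and $B^T$ respectively. Put $S=Z^T(x-B)^{-1}Y$. At
cost $n^2+ns^{\omega-1}$ we can compute non-singular $Q_0$ and $Q_0^*$
of degree at most $m$ such that $SQ_0$ and $Q_0^*S$ are polynomial.
\end{proposition}

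\begin{proof}
By symmetry it suffices to treat $Q_0$. Compute $\alpha_i=Z^TB^iY$ for
$i<2m$, at cost $n^2$. This gives the series
$\widehat S=S(1/x)=\sum_i\alpha_ix^{i+1}$ modulo $x^{2m+1}$. Compute a
reduced basis of the module of pairs $(\widehat p,\widehat q)$ with
$\widehat S\widehat p\equiv\widehat q\pmod{x^{2m+1}}$.

Consider a pair of degree at most $m$. Put
$p=x^m\widehat p(1/x)=\sum_ip_ix^i$ and $v=\sum_iB^iYp_i$. For $j\ge0$,
the coefficient of $x^{m+1+j}$ in $\widehat S\widehat p$ is $Z^TB^jv$.
It vanishes for $j<m$, and hence for all $j$ by the assumption on $Z$.
Therefore $\widehat S\widehat p=\widehat q$ exactly, and $Sp$ is
polynomial.

By the assumption on $Y$, there is a relation
$B^mY+\sum_{i<m}B^iYL_i=0$ with constant matrices $L_i$. Reversing the
columns of $x^mI+\sum_iL_ix^i$ gives $s+1$ independent pairs of degree
at most $m$. So the reduced basis has at least $s+1$ columns of degree
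at most $m$. Their components $\widehat p$ are independent, because
$\widehat q=\widehat S\widehat p$. The corresponding vectors $p$ are the
columns of $Q_0$.
\end{proof}

\begin{proposition}\label{prop:T}
Given $\theta$, $Q$ and $Q^*$, the matrix $T$ of \eqref{eq:T} can be
computed with $\so(ns^{\omega-1})$ operations.
\end{proposition}

\begin{proof}
Write $\Sigma=\sum_{j\ge1}\Sigma_jx^{-j}$. Since
$\deg Q+\deg Q^*\le d$, the matrix $T$ is the polynomial part of
$Q\bigl(\sum_{j\le d}\Sigma_jx^{-j}\bigr)Q^*$. It thus suffices to find
$\Sigma_1,\dots,\Sigma_d$. These are the coefficients of
$x^{-1},\dots,x^{-d}$ in $uv^T$, where
\[
  u=\theta\,Q^{-1}e,\qquad v^T=e^T(Q^*)^{-1}.
\]
We obtain $u$ and $v$ by solving two polynomial linear systems. Their
numerators and denominators have degree at most some $L=O(n)$. Only the
terms $x^i$ with $-L-d\le i\le L$ in their expansions affect the
required coefficients, and these terms take $\so(sn)$ operations to
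compute.

After truncation and a shift, we need $d$ consecutive coefficients of
$uv^T$ for two polynomial vectors of degree $O(n)$. We use a standard
splitting; compare \cite{KS23}. Write $u=\sum_iu_ix^{id}$ and
$v=\sum_iv_ix^{id}$, with $u_i$ and $v_i$ of degree less than $d$. Since
$d\ge n/s$, each sum has $O(s)$ terms. The required coefficients depend
on $\sum_iu_iv_{j-i}^T$ for at most three values of $j$. Each of these
sums is one product of polynomial matrices of dimension $O(s)$ and
degree less than $d=O(m)$.
\end{proof}

\end{document}
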